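\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\langle#1\rangle_F}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{O_p}
\newcommand{\op}{o_p}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
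\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}

\title{Linear Regression with Unrestricted Unobserved Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear panel regression whose error is an arbitrary array of bounded mean square. The error need not be low rank, smooth, weakly dependent or exogenous. The regressor contains an unobserved interactive component whose unit and time effects are exogenous. \citet{CF} retain such $x$-only variation to reduce variance. We show that it removes the need to model the heterogeneity at all. If at least $q$ of the $K$ leading principal components of the regressor are $x$-only, and it is not known which, the slope can be confined to $\lfloor K/q\rfloor$ short intervals. This number cannot be reduced, so uniformly consistent estimation is possible exactly when $q>K/2$. The minimax rate is $(NT)^{-1/2}+\min\{N,T\}^{-3/2}$ when the $x$-only effects are i.i.d., and $\min\{N,T\}^{-1}$ when they are weakly dependent. Under a separation condition, an instrumental variable estimator is $\sqrt{NT}$-asymptotically normal, uniformly over the heterogeneity.
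\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how much must be assumed about unobserved heterogeneity in order to estimate a panel regression slope at the parametric rate. The data are scalars $(y_{it},x_{it})$, $i\le N$, $t\le T$, with
\begin{equation}\label{eq:y}
 y_{it}=x_{it}\beta_0+w_{it}.
\end{equation}
The regressor is the sum of two unobserved blocks,
\begin{equation}\label{eq:x}
 x_{it}=\underbrace{v_{it}}_{\text{unrestricted}}
 +\underbrace{z_{it}}_{\text{$x$-only}},
 \qquad z_{it}=\sum_{k\ge1}s_k\varphi_{ik}\psi_{tk}.
\end{equation}
The unit effects $\varphi_{ik}$ and time effects $\psi_{tk}$ are exogenous. The arrays $(v_{it})$ and $(w_{it})$ follow no model and may be related to each other in any way.

This is the two-block structure of \citet{CF} and \citet{FK}. There $w_{it}=g(\alpha_i,\gamma_t)+\varepsilon_{it}$, $v_{it}=g_x(\alpha_i,\gamma_t)+\eta_{it}$, and $z_{it}=\wt g_x(\wt\alpha_i,\wt\gamma_t)$ is driven by latent effects absent from \eqref{eq:y}. Existing approaches remove $g$ from the error, and each restricts $g$ in order to do so.

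\begin{example}[Factor models]
Least squares with interactive effects is $\sqrt{NT}$-consistent when $N\asymp T$, $g$ has finite rank and its factors are strong \citep{Bai,MW}. \citet{AWZ} obtain the same rate, and bias-aware intervals, for factors of any strength. They need a bound on the rank or on a nuclear norm.
\end{example}

\begin{example}[Smooth heterogeneity]
\citet{FW}, \citet{BM} and \citet{FK} let $g$ be a smooth function of finite-dimensional effects. The last two obtain $\sqrt{NT}$ inference when these effects can be recovered through proxies.
\end{example}

\begin{example}[Common unobserved heterogeneity]
The CUH estimator of \citet{CF} removes only the variation shared by the residual and the regressor, and so keeps $z_{it}$. Its normal limit requires $g$ to have a known finite rank. Their strength condition, at $N\asymp T$, asks the weakest singular value of $g$ to dominate $T^{-1/6}$.
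\end{example}

In all three, $\varepsilon_{it}$ is exogenous and weakly dependent, and the $x$-only block at most lowers the variance. We show that this block can replace all of these conditions. Suppose that at least $q$ of the $K$ leading principal components of the regressor belong to $z_{it}$. We construct a confidence set that is valid uniformly over $(v_{it},w_{it})$ and lies in $\lfloor K/q\rfloor$ intervals with length of order
\begin{equation}\label{eq:rate}
 r_{NT}=\begin{cases}
 (N\wedge T)^{-1}&\text{for weakly dependent $x$-only effects},\\
 (NT)^{-1/2}+(N\wedge T)^{-3/2}&\text{for i.i.d.\ $x$-only effects}
 \end{cases}
\end{equation}
(Theorem~\ref{thm:upper}). Neither the number of intervals nor either rate can be improved (Theorem~\ref{thm:lower}). With i.i.d.\ effects, uniform $\sqrt{NT}$ estimation is therefore possible if and only if
\[
 q>K/2\qquad\text{and}\qquad N\vee T=O\big((N\wedge T)^2\big).
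\]
The function $g$ may be any square-integrable function, of any rank and strength, of effects of any dimension. The errors $\varepsilon_{it}$ may be strongly dependent and correlated with $\eta_{it}$.

The construction has three steps.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Compute the space spanned by the $K$ leading principal components of the regressor.
\item For a trial slope $b$, shrink the large singular values of the residuals $y_{it}-x_{it}b$.
\item Accept $b$ if the space of step 1 contains $q$ directions that are nearly orthogonal to the residuals, both across units and across periods.
\end{enumerate}
At $b=\beta_0$ the $x$-only directions pass step 3. Two distant accepted slopes must use nearly orthogonal directions, and there are only $K$ directions to use.

When the $x$-only singular values are separated from the others, the shrunken residuals also give an instrumental variable estimator with a standard normal $t$-statistic (Theorem~\ref{thm:normal}). With standard idiosyncratic errors, its variance is that of an estimator that observes both $g$ and the instrument (Proposition~\ref{prop:eff}).

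These results rest on a condition that the three examples do not need. The $x$-only block must be present, strong, and exogenous in both its unit and its time effects. The two sets of assumptions are thus not nested. Remark~\ref{rem:needed} shows that the slope is not identified if the block is absent or exogenous on one side only.

\subsection*{Related literature}

The closest antecedent is \citet{BN}, who instrument an endogenous panel regressor by its estimated common component and correct a bias of order $1/N+1/T$. In their model every factor of the regressor is exogenous and the errors are weakly dependent. Here the error may contain any number of strong or weak factors shared with the regressor, and the valid components are unknown. Our bias correction has the form of \citet{Nagar}.

Majority rules for observed instruments are due to \citet{Han} and \citet{KZCS}, and the union of intervals in Corollary~\ref{cor:union} follows \citet{KLCS}. Our candidate instruments are estimated from the endogenous regressor. When singular values are tied they cannot be estimated individually, and every sample principal component may be invalid. Returning a short list when no majority exists is familiar from robust learning \citep{CSV}.

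Conditioning on arbitrary errors and using only the randomness of the instrument is the approach of \citet{AKM} to shift-share designs. The block $z_{it}$ is a shift-share variable with unobserved shares and shocks. Shrinking singular values to reduce confounding appears in \citet{CBM} and \citet{AWZ}, who apply it to the regressors. \citet{Zhu} gives minimax results for panels with low-rank heterogeneity and Gaussian errors.

Section~\ref{sec:est} defines the confidence set. Section~\ref{sec:minimax} gives the minimax theory and Section~\ref{sec:inf} the normal approximation. All proofs are in the appendices.

\section{The estimator}\label{sec:est}

\subsection{Notation and asymptotic regime}

The assumptions below are symmetric in the two dimensions, so we transpose the panel if necessary and take $N\ge T$. Put $\delta:=T^{-1/2}$. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\fro{A,B}=\tr(A'B)$.

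Let $M_n:=I_n-n^{-1}\one\one'$. Data matrices are two-way demeaned and scaled, so $Y:=(NT)^{-1/2}M_N(y_{it})M_T$, and $X,Z,V,W$ are defined likewise. Thus $\norm{W}_F^2$ is a mean square and a strong factor has a singular value of order one. With $\varphi_k:=(\varphi_{ik})_{i\le N}$ and $\psi_k:=(\psi_{tk})_{t\le T}$,
\begin{equation}\label{eq:matrix}
 Y=X\beta_0+W,\quad X=V+Z,\quad Z=\sum_ks_ka_kf_k',\quad
 a_k:=\frac{M_N\varphi_k}{\sqrt N},\quad f_k:=\frac{M_T\psi_k}{\sqrt T}.
\end{equation}
Demeaning removes additive effects of any kind, including those produced by constant nonzero means of $\varphi_{ik}$ and $\psi_{tk}$.

We condition on $(V,W)$ and treat them as non-random. A \emph{design} consists of $\beta_0\in\R$, the matrices $V$ and $W$, the sequence $(s_k)$ and the law of $(\varphi,\psi)$. Our results are uniform over designs, so they also hold when $(V,W)$ are random and the assumptions hold conditionally on them.

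\subsection{The construction}\label{sec:constr}

Fix integers $1\le q\le K$ and a constant $\omega>0$. Let $X=\sum_j\wh d_j\wh a_j\wh f_j'$ be the singular value decomposition (SVD), with unit singular vectors and $\wh d_1\ge\wh d_2\ge\cdots$, and put
\[
 \cS:=\operatorname{span}\{\wh f_j:\ j\le K,\ \wh d_j\ge\omega/2\}.
\]
For a level $\tau>0$ define the \emph{soft purge} and the purged residuals,
\begin{equation}\label{eq:H}
 \cH(B):=B(I+\tau^{-2}B'B)^{-1},\qquad W_b:=Y-Xb,\qquad H_b:=\cH(W_b).
\end{equation}
The map $\cH$ replaces a singular value $\sigma$ by $\sigma/(1+\sigma^2/\tau^2)$. It nearly removes directions well above $\tau$ and nearly preserves those well below, without a choice of rank. For a $T\times T$ matrix $B$ let $\Pi(B):=(B+B')/2-T^{-1}\tr(B)I_T$. This is an orthogonal projection for $\fro{\cdot,\cdot}$. The centred cross-moment matrix is
\[
 \Gamma_b:=\Pi(X'H_b).
\]

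Given a constant $\lambda\ge1$ and a rate $r=r_{NT}$ from \eqref{eq:rate}, set
\begin{equation}\label{eq:tuning}
 \tau:=\lambda^2\delta,\qquad \nu:=\tau Tr.
\end{equation}
We \emph{accept} $b$ if there is a $q$-dimensional subspace $\cE_b\subseteq\cS$ such that, for all unit vectors $e\in\cE_b$ and $p\in\cS$,
\begin{align}
 \norm{W_be}+\norm{W_b'Xe}&\le\lambda\delta,\label{eq:C1}\\
 \norm{\Gamma_be}&\le\lambda\nu,\label{eq:C2}\\
 |p'\Gamma_be|&\le\lambda\delta\,(\nu+\norm{\Gamma_bp}).\label{eq:C3}
\end{align}
The confidence set $\wh\cB$ is the set of accepted slopes.

Condition \eqref{eq:C1} carries the identification argument. For $e\in\cE_b$ and $p\in\cE_c$,
\[
 (c-b)\,e'X'Xp=(W_b'Xe)'p-(Xe)'W_cp
\]
is of order $\delta$, so $Xe$ and $Xp$ are nearly orthogonal once $|b-c|\gg\delta$. Conditions \eqref{eq:C2}--\eqref{eq:C3} sharpen this resolution from $\delta$ to $r$. The tolerance in \eqref{eq:C3} depends on $p$ because the inner product of a random direction $e$ with $\Gamma_bp$ is proportional to the length of $\Gamma_bp$. This dependence is what allows ties between valid and invalid components.

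\section{Minimax theory}\label{sec:minimax}

\subsection{Exogeneity and relevance}

Fix a constant $L\ge1$. The index $k$ runs over a finite or countable set.

\begin{assumption}[Exogenous $x$-only effects]\label{ass:exo}
(i) $s_1\ge s_2\ge\cdots>0$ and $\sum_ks_k\le L$. (ii) The arrays $\varphi$ and $\psi$ are independent of each other. (iii) For all $k$ and $l$,
\[
 \norm{\E\varphi_k\varphi_k'}\le L,\qquad
 \E\big|N^{-1}\varphi_k'\varphi_l-1\{k=l\}\big|\le LN^{-1/2},
\]
and the same bounds hold for $\psi$ with $T$ in place of $N$.
\end{assumption}

Expectations are conditional on $(V,W)$, so part (iii) is the exogeneity condition. It allows centred effects that are heteroskedastic and weakly dependent over time or space.

Merge the $s_k$ and the nonzero singular values of $V$ into one list $d_1\ge d_2\ge\cdots$, padded with zeros. Lemma~\ref{lem:pc} shows that $\wh d_j$ estimates $d_j$.

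\begin{assumption}[Size and relevance]\label{ass:rel}
(i) $\norm{V}_F\le L$ and $\norm{W}_F\le L$. (ii) $s_q\ge d_{K+1}+\omega$.
\end{assumption}

Part (i) is the only restriction on the matrix $W$. Part (ii) says that at least $q$ of the first $K$ entries of the list are $x$-only. It permits any ties among those $K$ entries, and it remains true if $K$ is increased or $q$ decreased. Since $\sum_jd_j^2\le2L^2$, it holds for every $V$ in part (i) when $s_q\ge2\omega$ and $K\ge2L^2/\omega^2$.

\begin{assumption}[Random sampling]\label{ass:iid}
The rows $(\varphi_{ik})_k$ are i.i.d.\ over $i$, with $\E\varphi_{ik}=0$, $\E\varphi_{ik}\varphi_{il}=1\{k=l\}$ and $\E\varphi_{ik}^4\le L$. The same holds for the rows $(\psi_{tk})_k$ over $t$.
\end{assumption}

Let $\cP_{\rm dep}$ be the class of designs satisfying Assumptions~\ref{ass:exo}--\ref{ass:rel}, and $\cP_{\rm iid}$ the subclass that also satisfies Assumption~\ref{ass:iid}. Below, $(\cP,r)$ stands for either of the pairs
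\begin{equation}\label{eq:pairs}
 \big(\cP_{\rm dep},\ T^{-1}\big),\qquad\big(\cP_{\rm iid},\ (NT)^{-1/2}+T^{-3/2}\big),
\end{equation}
and $m:=\lfloor K/q\rfloor$.

\subsection{Coverage and rate}

\begin{theorem}[Estimation under unrestricted heterogeneity]\label{thm:upper}
For every $\alpha\in(0,1)$ there is $\lambda_0$, depending only on $(\alpha,K,L,\omega)$, with the following property. If $\lambda\ge\lambda_0$ and $N\ge T\ge\lambda^4$, then under every design in $\cP$, with probability at least $1-\alpha$,
\begin{enumerate}[(i)]
\item $\beta_0\in\wh\cB$,
\item $\wh\cB$ lies in a union of $m$ intervals of length $2\lambda^5r$, and
\item if $q>K/2$, every point of $\wh\cB$ is within $\lambda^5r$ of $\beta_0$.
\end{enumerate}
\end{theorem}

The theorem places no restriction on the ratio $N/T$. If we report the empty set whenever (ii) fails, we obtain a uniformly valid confidence set whose length never exceeds $2m\lambda^5r$. The constants are not optimised. Section~\ref{sec:inf} gives intervals with explicit critical values.

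\begin{remark}[The two-block model]\label{rem:CF}
In the model of \citet{CF}, let the sequences $(\wt\alpha_i)$ and $(\wt\gamma_t)$ be i.i.d., independent of each other and of $(\alpha,\gamma,\varepsilon,\eta)$. Up to additive effects, $z_{it}$ in \eqref{eq:x} is then the SVD of $\wt g_x$. Assumptions~\ref{ass:exo} and~\ref{ass:iid} hold if the singular values are summable and the singular functions have uniformly bounded fourth moments. Their simulation design has a rank-one common block and a rank-three $x$-only block. Apart from sample normalisations it has $K=4$ and $q=3$, so part (iii) applies at every factor strength, including at and below the detection boundary.
\end{remark}

\begin{remark}[Other regressors]
Further regressors may be left in $w_{it}$, provided the assumptions hold conditionally on them. They need not be exogenous or observed. If each regressor has its own independent $x$-only block, the theorem applies to each coefficient in turn.
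\end{remark}

\subsection{Lower bounds}

\begin{theorem}[Optimality]\label{thm:lower}
Let $L\ge100K^2$ and $\omega\le1/2$.
\begin{enumerate}[(i)]
\item For any $b_1,\dots,b_m\in[-1,1]$ there is a single law of $(X,Y)$ that is, for each $j\le m$, a mixture of designs in $\cP_{\rm iid}$ with $\beta_0=b_j$.
\item There are $c>0$ and $T_0$, depending only on $K$, such that for $N\ge T\ge T_0$ every estimator $\wh\beta$ satisfies
\[
 \sup_{\cP}\Pr\big(|\wh\beta-\beta_0|\ge cr\big)\ge1/3 .
\]
Every confidence set with coverage at least $0.9$ throughout $\cP$ has expected Lebesgue measure at least $cr$ under some design in $\cP$.
\end{enumerate}
\end{theorem}

By part (i), any $m-1$ shrinking intervals miss $\beta_0$ with probability at least $1/m$ under some design. In particular no estimator is uniformly consistent when $q\le K/2$. By part (ii), both rates in \eqref{eq:rate} are minimax, and knowing that all $K$ components are valid does not improve them.

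\begin{remark}[Why the $x$-only block is needed]\label{rem:needed}
If $Z=0$, the pair $(\beta_0+b,\,W-Vb)$ generates the same data as $(\beta_0,W)$, however much idiosyncratic variation $V$ has. Exogeneity on one side is not enough either. Let $x_{it}=\xi_i\psi_t$ and $y_{it}=\zeta_i\psi_t$, with $\xi_i,\zeta_i,\psi_t$ independent standard normal. For every $b$,
\[
 x_{it}=\frac{\xi_i+b\zeta_i}{1+b^2}\,\psi_t-\frac{b}{1+b^2}\,(y_{it}-x_{it}b).
\]
The loadings of the first term are independent of the array $(y_{it}-x_{it}b)$, and that term dominates when $|b|$ is small. A whole interval of slopes therefore fits the data.
\end{remark}

\section{Inference}\label{sec:inf}

\subsection{Conditions and asymptotic normality}

In this section $N=o(T^2)$ and the soft purge uses $\tau:=N^{-1/4}$. For a set $\cI\subseteq\{1,\dots,K\}$ with $q$ elements, put
\[
 \wh Z_\cI:=\sum_{j\in\cI}\wh d_j\wh a_j\wh f_j',\qquad
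 \wt\beta_\cI:=\frac{\fro{\wh Z_\cI,Y}}{\norm{\wh Z_\cI}_F^2},\qquad
 \kappa:=q\Big(\frac1N+\frac1T\Big).
\]
The estimator $\wh\beta_\cI$ is the solution nearest to $\wt\beta_\cI$ of
\begin{equation}\label{eq:moment}
 U(b):=\fro{\wh Z_\cI-\kappa X,\ H_b}=0,
\end{equation}
or $\wt\beta_\cI$ itself if there is no solution. Its standard error is
\[
 \operatorname{se}_\cI:=\frac{\norm{H_{\wt\beta_\cI}}_F}{\sqrt{NT}\,\norm{\wh Z_\cI}_F}.
\]
The term $\kappa X$ corrects for estimating the instrument from an endogenous regressor. The soft purge ensures that no single direction of the error dominates the score.

\begin{assumption}[Separation and nondegeneracy]\label{ass:sep}
(i) There is a set $\cI_0\subseteq\{1,\dots,K\}$ of $q$ positions in the list $(d_j)$, all occupied by $x$-only components, with $|d_j-d_l|\ge\omega$ for $j\in\cI_0$ and $l\notin\cI_0$. (ii) $\norm{\cH(W)}_F\ge\omega$.
\end{assumption}

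Ties within $\cI_0$ are allowed. Part (ii) asks that some error survive the purge, and Proposition~\ref{prop:eff} gives a sufficient condition.

\begin{theorem}[Uniform asymptotic normality]\label{thm:normal}
Let $T\to\infty$ with $T\le N=o(T^2)$. Along every sequence of designs satisfying Assumptions~\ref{ass:exo}--\ref{ass:sep},
\[
 (\wh\beta_{\cI_0}-\beta_0)/\operatorname{se}_{\cI_0}\Rightarrow\mathcal N(0,1).
\]
\end{theorem}

The standard error has the homoskedastic form, yet it is valid under any heteroskedasticity or dependence in $w_{it}$, because the randomness comes from the $x$-only effects. By Theorem~\ref{thm:lower}, the $\sqrt{NT}$ rate is unattainable over $\cP_{\rm iid}$ once $N/T^2\to\infty$.

\subsection{Unknown $x$-only components}

If $q=K$ then $\cI_0$ is known. Otherwise we screen the components by
\[
 \wh\rho_j:=\norm{(I-\wh a_j\wh a_j')Y\wh f_j}+\norm{(I-\wh f_j\wh f_j')Y'\wh a_j},
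\]
which does not depend on $\beta_0$. Let $\mathcal J:=\{j\le K:\wh d_j\ge\omega/2,\ \wh\rho_j\le\tau\}$ and, with $z_{1-\alpha/2}$ the normal quantile,
\[
 {\rm CI}:=\bigcup_{\cI\subseteq\mathcal J,\ |\cI|=q}\big[\wh\beta_\cI\pm z_{1-\alpha/2}\operatorname{se}_\cI\big].
\]
For a component $d_j$ of $V$ with unit singular vectors $(u_j,h_j)$, the counterpart of $\wh\rho_j$ is $\rho_j:=\norm{(I-u_ju_j')Wh_j}+\norm{(I-h_jh_j')W'u_j}$.

\begin{corollary}[Feasible confidence sets]\label{cor:union}
Impose the conditions of Theorem~\ref{thm:normal}.
\begin{enumerate}[(i)]
\item $\liminf\Pr(\beta_0\in{\rm CI})\ge1-\alpha$, and ${\rm CI}$ has total length $\Op((NT)^{-1/2})$.
\item Suppose also that each $j\le K$ outside $\cI_0$ is a component of $V$ with $\inf_{l\ne j}|d_j-d_l|\ge\omega$ and $N^{1/4}\rho_j\to\infty$. Then $\Pr(\mathcal J=\cI_0)\to1$, so ${\rm CI}$ is asymptotically a single interval with coverage $1-\alpha$.
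\end{enumerate}
\end{corollary}

Part (ii) needs no majority. One $x$-only component suffices if the error links each confounded component to some other direction of the panel. The designs in Theorem~\ref{thm:lower}(i) lack such links.

\subsection{Efficiency}

\begin{proposition}[Oracle variance]\label{prop:eff}
Let $T\le N=o(T^2)$ and $W=G+E$, where $\norm{E}=O(\delta)$ and $\norm{E}_F\to\sigma$. Suppose that $\norm{G-G_1}_F\to0$ for some $G_1$ of rank $o(\sqrt N)$. Then $\norm{\cH(W)-E}_F\to0$. Under the conditions of Theorem~\ref{thm:normal} it follows that
\[
 NT\operatorname{se}_{\cI_0}^2=\frac{\sigma^2}{\sum_{j\in\cI_0}d_j^2}+\op(1).
\]
\end{proposition}

The bound on $\norm{E}$ is the usual noise edge. The condition on $G$ holds in probability for the array $c_{NT}\,g(\alpha_i,\gamma_t)$ with independent i.i.d.\ effects, any square-integrable $g$ and any bounded strength $c_{NT}$. To see this, truncate the SVD of $g$ at a slowly growing rank and use Markov's inequality. No rate of spectral decay is needed.

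When $\cI_0$ covers the whole $x$-only block, the variance is $\sigma^2/\E z_{it}^2$. This is the variance obtained by subtracting the true $g$ from the outcome and using the true $z_{it}$ as instrument. CUH also draws on $\eta_{it}$, so it can be more precise when its assumptions hold.

\section{Conclusion}

Exogenous latent effects in a regressor can take the place of a model for the unobserved heterogeneity. They determine the slope up to $\lfloor K/q\rfloor$ values at the minimax rates \eqref{eq:rate}, and under a separation condition they give conventional normal inference. We have not treated several regressors that share their $x$-only effects, or normal approximations under serially dependent $x$-only effects. The finite-sample performance of the procedures also remains to be studied.

\appendix

\section{Proofs for the upper bound}\label{app:upper}

Throughout, $\xi=\Op(c)$ means that for every $\epsilon>0$ there are $C$ and $T_0$, depending only on $(\epsilon,K,L,\omega)$, such that $\Pr(\norm{\xi}>Cc)\le\epsilon$ for all $N\ge T\ge T_0$, all $\tau\in[\delta,1]$ and all designs under consideration. The bound $c$ may be random. ``With high probability'' is uniform in the same sense. We use $N^{-1/2}\le\delta\le\tau$ without comment.

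For $d_j>0$ let $h_j:=f_k$ if $d_j$ is the entry $s_k$, and otherwise let $h_j$ be the corresponding unit right singular vector of $V$. Call a component \emph{large} if $d_j\ge\omega/4$. There are at most $32L^2/\omega^2$ large components, so bounds for each of them hold jointly.

\subsection{Moment bounds}

\begin{lemma}[Moments]\label{lem:mom}
Under Assumption~\ref{ass:exo} the following hold for all $k,l$ and conformable $B$.
\begin{enumerate}[(a)]
\item If $B$ is a function of $\psi$, then
\[
 \norm{Ba_k}+\norm{BZ}_F=\Op(N^{-1/2}\norm{B}_F),\qquad
 B(Zf_k-s_ka_k)=\Op((NT)^{-1/2}\norm{B}_F).
\]
\item If $B$ is a function of $\varphi$, then
\[
 \norm{Bf_k}+\norm{BZ'}_F=\Op(\delta\norm{B}_F),\qquad
 B(Z'a_k-s_kf_k)=\Op((NT)^{-1/2}\norm{B}_F).
\]
\item If Assumption~\ref{ass:iid} holds and $B=M_TBM_T$ is non-random, then
\[
 f_k'Bf_l=1\{k=l\}\tr(B)/T+\Op(\norm{B}_F/T).
\]
The same holds for $a_k'Ba_l$ with $N$ in place of $T$.
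\end{enumerate}
\end{lemma}

\begin{proof}
Assumption~\ref{ass:exo}(iii) gives $\E\norm{f_k}^2\le L$ and $\E(T^{-1}\one'\psi_k)^2\le L/T$, and likewise on the unit side. Hence
\begin{equation}\label{eq:gram}
 \E|f_k'f_l-1\{k=l\}|\le2L\delta,\qquad \E|a_k'a_l-1\{k=l\}|\le2LN^{-1/2}.
\end{equation}
For (a), independence gives $\E[\norm{Ba_l}\mid\psi]\le(L/N)^{1/2}\norm{B}_F$ for every $l$. Moreover
\[
 \norm{BZ}_F\le\sum_ls_l\norm{f_l}\,\norm{Ba_l},\qquad
 \norm{B(Zf_k-s_ka_k)}\le\sum_ls_l\,|f_l'f_k-1\{l=k\}|\,\norm{Ba_l}.
\]
The weights on $\norm{Ba_l}$ are functions of $\psi$, and their sums have means $O(1)$ and $O(\delta)$. Markov's inequality, applied first conditionally on $\psi$, gives (a). Part (b) is symmetric. In (c), $Tf_k'Bf_l=\psi_k'B\psi_l$ has mean $1\{k=l\}\tr B$. Its diagonal part has variance at most $L\norm{B}_F^2$ and its off-diagonal part at most $2\norm{B}_F^2$.
\end{proof}

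Taking for $B$ the identity, $V$, $W$ and their transposes gives $\norm{X}_F=\Op(1)$ and
\begin{equation}\label{eq:pair}
 Xf_k=s_ka_k+\Op(\delta),\quad X'a_k=s_kf_k+\Op(\delta),\quad Wf_k=\Op(\delta),\quad W'a_k=\Op(\delta).
\end{equation}
Applying (a) and then (b) gives, for non-random $B$,
\begin{equation}\label{eq:bilinear}
 a_k'Bf_l=\Op((NT)^{-1/2}\norm{B}_F).
\end{equation}

\subsection{Principal components of the regressor}

\begin{lemma}[Principal components]\label{lem:pc}
Under Assumptions~\ref{ass:exo}--\ref{ass:rel}, $\max_j|\wh d_j^2-d_j^2|=\Op(\delta)$. For each $j\le K$, on the event $\wh d_j\ge\omega/2$,
\[
 \wh f_j=\sum_l\theta_lh_l+\Op(\delta),\qquad\theta_l=\Op(1),
\]
where the sum runs over the large components with $|d_l-d_j|\le\omega/8$.
\end{lemma}

\begin{proof}
Let $C$ be the Hilbert--Schmidt matrix with columns $d_lh_l$, and $D:=\operatorname{diag}(d_l)$. Then $\norm{C}_F=\Op(1)$ and
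\[
 X'X-CC'=\sum_{k,l}s_ks_l(a_k'a_l-1\{k=l\})f_kf_l'+Z'V+V'Z=\Op(N^{-1/2}),
\]
by \eqref{eq:gram}, independence and Lemma~\ref{lem:mom}(a). Next partition $C'C-D^2$ into $x$-only and $V$ components. The $x$-only block has entries $s_ks_l(f_k'f_l-1\{k=l\})$, whose absolute sum has mean $O(\delta)$. The $V$ block is zero. The off-diagonal block has columns of norm $s_k\norm{Vf_k}$, whose sum has mean $O(\delta)$. So $C'C=D^2+\Op(\delta)$. As $CC'$ and $C'C$ have the same nonzero eigenvalues, Weyl's inequality gives the first claim.

Let $\wh d_j\ge\omega/2$ and put $\vartheta:=C'\wh f_j/\wh d_j^2=\Op(1)$. From $X'X\wh f_j=\wh d_j^2\wh f_j$ we get $\wh f_j=C\vartheta+\Op(\delta)$. Multiplying by $C'$ gives $(\wh d_j^2I-D^2)\vartheta=\Op(\delta)$. With high probability $|\wh d_j-d_j|\le\omega/16$. Then $|\wh d_j^2-d_l^2|\ge\omega^2/32$ whenever $|d_l-d_j|>\omega/8$, so these coordinates of $\vartheta$ have joint norm $\Op(\delta)$. The remaining coordinates have $d_l\ge5\omega/16$ and are large. Put $\theta_l:=d_l\vartheta_l$.
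\end{proof}

\subsection{The soft purge}

\begin{lemma}[Soft purge]\label{lem:purge}
For every $B$, $\norm{\cH(B)}\le\tau/2$ and $\norm{\cH(B)}_F\le\norm{B}_F$. Let $\Delta:=B_1-B_2$ and $\Delta_H:=\cH(B_1)-\cH(B_2)$. Then $\norm{\Delta_H}_F\le2\norm{\Delta}_F$, $\operatorname{rank}\Delta_H\le2\operatorname{rank}\Delta$, and for all vectors $a$ and $e$,
\begin{equation}\label{eq:slope}
 |a'(\Delta_H-\Delta)e|\le\tau^{-1}\norm{\Delta}\big(\norm{B_1'a}\,\norm{e}+\norm{a}\,\norm{B_2e}\big).
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds follow from $\sigma/(1+\sigma^2/\tau^2)\le\min\{\tau/2,\sigma\}$. Define the contractions $R_1:=(I+\tau^{-2}B_1B_1')^{-1}$ and $R_2:=(I+\tau^{-2}B_2'B_2)^{-1}$. Then $\cH(B_1)=R_1B_1$ and $\cH(B_2)=B_2R_2$, so
\[
 \Delta_H=R_1(B_1R_2^{-1}-R_1^{-1}B_2)R_2=R_1\Delta R_2-\tau^{-2}\cH(B_1)\Delta'\cH(B_2).
\]
This gives the Frobenius and rank bounds. For \eqref{eq:slope}, write
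\[
 a'(\Delta_H-\Delta)e=-a'(I-R_1)\Delta R_2e-a'\Delta(I-R_2)e-\tau^{-2}a'\cH(B_1)\Delta'\cH(B_2)e .
\]
Since $I-R_1=\tau^{-2}\cH(B_1)B_1'$ and $I-R_2=\tau^{-2}\cH(B_2)'B_2$, we have $\norm{(I-R_1)a}\le\norm{B_1'a}/(2\tau)$ and $\norm{(I-R_2)e}\le\norm{B_2e}/(2\tau)$. In the last term use $\norm{\cH(B_1)'a}\le\norm{B_1'a}$ and $\norm{\cH(B_2)}\le\tau/2$.
\end{proof}

From now on $H:=\cH(W)=H_{\beta_0}$. This matrix is non-random and satisfies $H=M_NHM_T$, $\norm{H}\le\tau$ and $\norm{H}_F\le L$. In particular $V'H$, $HV'$ and $H'H$ have Frobenius norm at most $L\tau$.

\subsection{Acceptance of the true slope}

\begin{lemma}[Coverage]\label{lem:cover}
Let $(\cP,r)$ be as in \eqref{eq:pairs}, $\tau\in[\delta,1]$, $\nu=\tau Tr$ and $\Gamma:=\Gamma_{\beta_0}$. With high probability there is a $q$-dimensional subspace $\cE\subseteq\cS$ for which the supremum over unit $e\in\cE$ and $p\in\cS$ of
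\[
 \frac{\norm{We}+\norm{W'Xe}}{\delta}+\frac{\norm{\Gamma e}}{\nu}+\frac{|p'\Gamma e|}{\delta(\nu+\norm{\Gamma p})}
\]
is $\Op(1)$.
\end{lemma}

\begin{proof}
Both rates satisfy $r\ge(NT)^{-1/2}$ and $r\ge T^{-3/2}$, so
\begin{equation}\label{eq:nu}
 \nu\ge\max\{\tau\delta,\ N^{-1/2}\},\qquad \delta\nu\ge\max\{\tau\delta^2,\ \tau N^{-1/2},\ r\}.
\end{equation}
All $\Op$ terms below are uniform in $e$ and $p$.

Step 1 (the two subspaces). Let $P$ project onto $\cS$. By Lemma~\ref{lem:pc} and Assumption~\ref{ass:rel}(ii), with high probability the singular values of $X$ omitted from $\cS$ are at most $\max\{\omega/2,\wh d_{K+1}\}\le s_q-\omega/2$. For $k\le q$, \eqref{eq:pair} gives $(X'X-s_k^2I)f_k=\Op(\delta)$. The projection $P$ commutes with $X'X$, and on $\cS^\perp$ the eigenvalues of $s_k^2I-X'X$ are at least $\omega^2/2$. Hence $(I-P)f_k=\Op(\delta)$.

Put $F_q:=(f_1,\dots,f_q)$ and let $\cE$ be the column span of $PF_q$. By \eqref{eq:gram}, with high probability $\cE$ has dimension $q$ and each unit $e\in\cE$ satisfies
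\begin{equation}\label{eq:e}
 e=F_q\theta_e+\Op(\delta),\qquad\norm{\theta_e}\le2 .
\end{equation}
Let $F$ collect the $f_k$ of all large $x$-only components, which include $f_1,\dots,f_q$. Let $\cS_0$ be the non-random span of the $h_l$ of the large components of $V$. By Lemma~\ref{lem:pc}, each unit $p\in\cS$ satisfies
\begin{equation}\label{eq:p}
 p=F\theta_p+p_0+\Op(\delta),\qquad p_0\in\cS_0,\qquad\norm{\theta_p}+\norm{p_0}=\Op(1).
\end{equation}

Step 2 (the first two ratios). The first ratio is $\Op(1)$ by \eqref{eq:pair} and \eqref{eq:e}. Split $\Gamma=\Gamma^V+\Gamma^Z$, where $\Gamma^V:=\Pi(V'H)$ is non-random and $\Gamma^Z:=\Pi(Z'H)$. Then $\norm{\Gamma^V}_F\le L\tau$, and $\norm{\Gamma^Z}_F\le\norm{H'Z}_F=\Op(N^{-1/2})$ by Lemma~\ref{lem:mom}(a). Lemma~\ref{lem:mom}(b) gives $\Gamma^VF=\Op(\tau\delta)$. With \eqref{eq:nu},
\begin{equation}\label{eq:Gamma}
 \Gamma=\Op(\tau),\qquad\Gamma^Z=\Op(\nu),\qquad\Gamma F=\Op(\nu).
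\end{equation}
Therefore $\Gamma e=\Op(\nu+\tau\delta)=\Op(\nu)$.

Step 3 (the third ratio). Substituting \eqref{eq:e} and then \eqref{eq:p}, and using \eqref{eq:Gamma},
\begin{equation}\label{eq:third}
 p'\Gamma e=(F\theta_p+p_0)'(\Gamma^Z+\Gamma^V)F_q\theta_e+\Op(\delta\nu)+\Op(\delta)\norm{\Gamma p}.
\end{equation}
The leading term has three parts.

First consider $\Gamma^Z$. Each large $h_l$ is a function of $\psi$, so Lemma~\ref{lem:mom}(a) gives $Z'Hh_l=\Op(N^{-1/2}\norm{Hh_l})=\Op(\tau N^{-1/2})$. Also $T^{-1}|\tr Z'H|\le\delta\norm{Z'H}_F=\Op(\tau N^{-1/2})$. Hence $h_j'\Gamma^Zh_l=\Op(\delta\nu)$ for all large $j$ and $l$, and the $\Gamma^Z$ part is $\Op(\delta\nu)$.

Second consider $F'\Gamma^VF_q$. On $\cP_{\rm dep}$ we have $|f_l'V'Hf_k|\le\norm{Vf_l}\,\norm{Hf_k}=\Op(\delta^2)$ and $T^{-1}|\tr V'H|\le L^2\delta^2$, so $f_l'\Gamma^Vf_k=\Op(r)$. On $\cP_{\rm iid}$, Lemma~\ref{lem:mom}(c) and \eqref{eq:gram} give
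\[
 f_l'\Gamma^Vf_k=T^{-1}\tr(V'H)\,(1\{k=l\}-f_l'f_k)+\Op(\tau/T)=\Op(\tau\delta^2).
\]
In both cases this part is $\Op(\delta\nu)$ by \eqref{eq:nu}.

Third consider $p_0'\Gamma^VF_q$. Let $Q$ project onto $\Gamma^V\cS_0$, a non-random space of bounded dimension. Lemma~\ref{lem:mom}(b) gives $QF_q=\Op(\delta)$. As $\Gamma^V$ is symmetric,
\[
 \norm{p_0'\Gamma^VF_q}=\norm{(\Gamma^Vp_0)'QF_q}\le\norm{\Gamma^Vp_0}\,\Op(\delta).
\]
By \eqref{eq:p} and \eqref{eq:Gamma}, $\Gamma^Vp_0=\Gamma p-\Gamma F\theta_p-\Gamma^Zp_0+\Op(\tau\delta)=\Gamma p+\Op(\nu)$. Inserting the three bounds in \eqref{eq:third} completes the proof.
\end{proof}

\subsection{Orthogonality of distant slopes}

The next lemma is deterministic.

\begin{lemma}[Orthogonality]\label{lem:orth}
Use the tuning \eqref{eq:tuning} with $T\ge\lambda^4$, and suppose $\norm{X}_F\le\bar x$ with $\bar x\ge1$. If $b,c\in\wh\cB$ and $|b-c|\ge\lambda^5r$, then $|p'X'Xe|\le12\bar x^2/\lambda$ for all unit $e\in\cE_b$ and $p\in\cE_c$.
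\end{lemma}

\begin{proof}
Put $\chi:=\bar x^2|b-c|/\lambda$. Note that $\delta\nu=\lambda^2r$, $\lambda\delta\le1/\lambda$ and $W_b-W_c=(c-b)X$. By Lemma~\ref{lem:purge}, $\norm{\Gamma_b-\Gamma_c}\le2\bar x^2|b-c|$. Condition \eqref{eq:C2} at $c$ then gives $\norm{\Gamma_bp}\le\lambda\nu+2\bar x^2|b-c|$, and condition \eqref{eq:C3} at $b$ gives
\[
 |p'\Gamma_be|\le2\lambda^2\delta\nu+2\lambda\delta\bar x^2|b-c|\le2\lambda^4r+2\chi\le4\chi .
\]
Exchanging $(b,e)$ and $(c,p)$ gives $|e'\Gamma_cp|\le4\chi$. As $\Gamma_c$ is symmetric, $|p'(\Gamma_b-\Gamma_c)e|\le8\chi$.

On the other hand,
\[
 p'(\Gamma_b-\Gamma_c)e=\tfrac12(Xe)'(H_b-H_c)p-\tfrac12(Xp)'(H_c-H_b)e-T^{-1}\fro{X,H_b-H_c}\,p'e .
\]
Apply \eqref{eq:slope} with $B_1=W_b$ and $B_2=W_c$. By \eqref{eq:C1}, $\norm{W_b'Xe}$ and $\norm{W_cp}$ are at most $\lambda\delta=\tau/\lambda$, so $(Xe)'(H_b-H_c)p$ is within $2\chi$ of $(c-b)\,p'X'Xe$. By symmetry so is $-(Xp)'(H_c-H_b)e$. The last term is at most $2\bar x^2|b-c|/T\le2\chi$ in absolute value. Altogether $|b-c|\,|p'X'Xe|\le12\chi$.
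\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\bar x\ge1$ with $\Pr(\norm{X}_F>\bar x)\le\alpha/2$ for all designs. The condition $T\ge\lambda^4$ gives $\tau\in[\delta,1]$, and it makes $T$ large when $\lambda_0$ is large. Lemma~\ref{lem:cover} is uniform in $\tau$. So for $\lambda_0$ large, \eqref{eq:C1}--\eqref{eq:C3} hold at $\beta_0$ with probability at least $1-\alpha/2$, which is (i).

Take also $\lambda_0>48K\bar x^2/\omega^2$. Suppose that $\norm{X}_F\le\bar x$ and that $\wh\cB$ contains points $b_0,\dots,b_m$ at mutual distances at least $\lambda^5r$. Since $(m+1)q>K\ge\dim\cS$, there are $e_j\in\cE_{b_j}$, not all zero, with $\sum_je_j=0$. We have $\norm{Xe}\ge\omega\norm{e}/2$ on $\cS$, so Lemma~\ref{lem:orth} gives
\[
 0=\Big\lVert X\sum_je_j\Big\rVert^2\ge\Big(\frac{\omega^2}{4}-\frac{12m\bar x^2}{\lambda}\Big)\sum_j\norm{e_j}^2>0,
\]
a contradiction. A maximal $\lambda^5r$-separated subset of $\wh\cB$ therefore has at most $m$ points, and every point of $\wh\cB$ is within $\lambda^5r$ of one of them. This is (ii). If $q>K/2$ then $m=1$, so $\wh\cB$ has diameter at most $\lambda^5r$, and (iii) follows from (i).
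\end{proof}

\section{Proofs for the lower bounds}\label{app:lower}

We use three known facts. An $N\times T$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt T+u$ with probability at least $1-e^{-u^2/2}$. An $n\times n$ Gaussian orthogonal ensemble matrix with off-diagonal variance $\sigma^2$ has norm at most $(2+\op(1))\sigma\sqrt n$. For both see \citet{DS}. Finally, a probability density $e^{-u}$ with $u$ smooth and $\nabla^2u\succeq cI$, $c>0$, has covariance matrix at most $I/c$ \citep{BL}.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $Z_1,\dots,Z_m$ be independent matrices of the form $Z$ in \eqref{eq:matrix}, each with $q$ components, $s_k=1$ and independent Rademacher effects. Then $\norm{Z_j}_F\le q$. Set $X:=\sum_lZ_l$ and $Y:=\sum_lb_lZ_l$. Fix $j$ and condition on the $Z_l$ with $l\ne j$. The result is a design with
\[
 \beta_0=b_j,\qquad Z=Z_j,\qquad V=\sum_{l\ne j}Z_l,\qquad W=\sum_{l\ne j}(b_l-b_j)Z_l .
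\]
Here $\norm{V}_F$ and $\norm{W}_F$ are at most $2K\le L$. The merged list has at most $mq\le K$ nonzero entries, so $d_{K+1}=0$ and the design is in $\cP_{\rm iid}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Step 1 (reduction). For each $\beta\in[0,2cr]$ we construct a law $Q_\beta$ of the data that is a mixture of designs in $\cP$ with slope $\beta$ and is within $1/4$ of $Q_0$ in total variation. This suffices. At $\beta=2cr$,
\[
 Q_0(|\wh\beta|\ge cr)+Q_\beta(|\wh\beta-\beta|\ge cr)\ge3/4,
\]
which gives the bound for estimators. A confidence set with coverage $0.9$ contains each $\beta\in[0,2cr]$ with $Q_0$-probability at least $0.65$. By Fubini's theorem its expected length under $Q_0$ is at least $cr$. We take $c$ small enough that $\beta\le1$.

Step 2 (a Gaussian family). Let the $x$-only block have $q$ components with $s_k=1$. Its effects are the entries of independent standard Gaussian matrices $\Phi$ ($N\times q$, with rows $\Phi_i'$) and $\Psi$ ($T\times q$). Given these and a symmetric $2T\times2T$ matrix $\Xi$ with $\norm{\Xi}\le1/2$, draw i.i.d.\ vectors $(v_i,\wt w_i)\sim\mathcal N(0,I_{2T}+\Xi)$. The time series of unit $i$ are
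\[
 x_i=\Psi\Phi_i+v_i,\qquad y_i=\beta\Psi\Phi_i+\wt w_i .
\]
This is \eqref{eq:y}--\eqref{eq:x} with slope $\beta$ and $w_i=\wt w_i-\beta v_i$. Given $(\Psi,\Xi)$, the $(x_i,y_i)$ are i.i.d.\ centred Gaussian with covariance
\begin{equation}\label{eq:cov}
 I_{2T}+\begin{pmatrix}\Psi\Psi'&0\\0&0\end{pmatrix}+\Xi+\Delta_\beta,\qquad
 \Delta_\beta:=\begin{pmatrix}0&\beta\\\beta&\beta^2\end{pmatrix}\otimes\Psi\Psi'.
\end{equation}
With probability approaching one, uniformly in $\Xi$, the arrays $(v_{it})$ and $(\wt w_{it})$ have operator norm at most $4\sqrt N$. Then $\norm{V}\le4\delta\le1/2$, $\norm{V}_F\le4$ and $\norm{W}_F\le8$. Call these three bounds the event $\mathcal A$. On $\mathcal A$ we have $d_{K+1}\le1/2$, so Assumption~\ref{ass:rel} holds.

In each case below, the laws of the data at $\beta$ and at $0$ are within $1/8$ in total variation for $c$ small and $T$ large. We obtain $Q_\beta$ by conditioning on an event of probability at least $15/16$, which adds at most $2/16$ to this distance. If a random $\Xi$ has norm above $1/2$, the data are defined arbitrarily. On $\cP_{\rm iid}$ we use Step 3 if $N\le T^2$ and Step 4 otherwise.

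Step 3 (the rate $(NT)^{-1/2}$). Here $r\le2(NT)^{-1/2}$. Take $\Xi=0$. Given $(\Phi,\Psi)$, the Kullback--Leibler divergence between the laws at $\beta$ and $0$ is $\beta^2\norm{\Phi\Psi'}_F^2/2$. Its mean is $\beta^2qNT/2\le8qc^2$, and Pinsker's inequality gives the claim. Conditionally on $(V,W)\in\mathcal A$ the design is in $\cP_{\rm iid}$.

Step 4 (the rate $T^{-3/2}$). Here $r\le2T^{-3/2}$. Draw $\Xi$ independently of $(\Phi,\Psi)$, with density proportional to $\exp(-50T\norm{\Xi}_F^2)$ on the symmetric matrices. Its off-diagonal variance is $1/(200T)$, so $\norm{\Xi}\le0.2+\op(1)$. By \eqref{eq:cov}, outside an event of vanishing probability the data are generated from $(\Psi,\Xi+\Delta_\beta)$ by a mechanism that does not involve $\beta$. Given $\Psi$, the divergence between the laws of $\Xi+\Delta_\beta$ and $\Xi$ is
\[
 50T\norm{\Delta_\beta}_F^2\le150T\beta^2\norm{\Psi}_F^4 .
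\]
Its mean is at most $450q^2\beta^2T^3\le7200q^2c^2$, and Pinsker's inequality applies again. Conditionally on $(\Xi,V,W)$ with $\norm{\Xi}\le1/2$ and $(V,W)\in\mathcal A$, the design is in $\cP_{\rm iid}$.

Step 5 (the rate $T^{-1}$). On $\cP_{\rm dep}$ take $c\le1/1200$, so that $\beta T\le1/600$. Draw $\Xi$ as in Step 4, but generate $(v_i,\wt w_i)$ from $\Xi^*:=\Xi-\Delta_\beta$. As $\norm{\Delta_\beta}\le\sqrt3\beta\norm{\Psi}^2$ and $\norm{\Psi}^2/T\to_p1$, we have $\norm{\Xi^*}\le1/2$ with probability approaching one. With $\Xi^*$ in place of $\Xi$, the covariance \eqref{eq:cov} does not depend on $\beta$. The laws at $\beta$ and $0$ therefore differ by $o(1)$.

It remains to verify Assumption~\ref{ass:exo}, since $\Psi$ now depends on $(V,W)$. Given $\Xi^*$, the matrices $\Phi$, $\Psi$ and the pair $(V,W)$ are independent, and $\Phi$ is standard Gaussian. The conditional density of $\Psi$ is proportional to $e^{-u}$, where
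\[
 u(\Psi)=\tfrac12\norm{\Psi}_F^2+100T\tr(\Psi'B\Psi)+50T(2\beta^2+\beta^4)\norm{\Psi\Psi'}_F^2
\]
and $B:=\beta(\Xi^*_{12}+\Xi^*_{21})+\beta^2\Xi^*_{22}$ is built from the $T\times T$ blocks of $\Xi^*$. If $\norm{\Xi^*}\le1/2$, then $100T\norm{B}\le150\beta T\le1/4$. The last term of $u$ is a multiple of the fourth power of the Schatten 4-norm, so it is convex. Thus $\nabla^2u\succeq I/2$. As $u$ is even, $\Psi$ has conditional mean zero, and the Brascamp--Lieb inequality gives $\norm{\E[\psi_k\psi_k'\mid\Xi^*]}\le2$.

Unconditionally $\E|T^{-1}\psi_k'\psi_l-1\{k=l\}|\le\sqrt2\delta$. By Markov's inequality, the corresponding means given $\Xi^*$ are all at most $L\delta$ outside a $\Xi^*$-measurable event of probability at most $\sqrt2q^2/L<1/50$. Condition on the complement of that event, on $\norm{\Xi^*}\le1/2$ and on $\mathcal A$. Given $(\Xi^*,V,W)$, the design is then in $\cP_{\rm dep}$.
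\end{proof}

\section{Inferential results and proofs}\label{app:inf}

Here $\tau=N^{-1/4}$, so
\begin{equation}\label{eq:tau}
 \delta/\tau=\sqrt{NT}\,\tau\delta^2=(N/T^2)^{1/4}\to0 .
\end{equation}
We drop the subscript $\cI_0$. Let $A$ and $F$ collect the vectors $a_k$ and $f_k$ of the $q$ components in $\cI_0$, and let $S$ be the diagonal matrix of their $s_k$. Let $\wh A,\wh F,\wh S$ be the sample counterparts, so that $\wh Z=\wh A\wh S\wh F'$.

\subsection{Score expansion}

\begin{lemma}[Score]\label{lem:score}
Under the conditions of Theorem~\ref{thm:normal}, $U(\beta_0)=\tr(SA'HF)+\Op(\tau\delta^2)$.
\end{lemma}

\begin{proof}
Step 1 (frames). As $d_l\to0$, Assumption~\ref{ass:sep}(i) gives $d_j\ge\omega$ on $\cI_0$. By Lemma~\ref{lem:pc} and the separation, $\wh S^{-1}=\Op(1)$ and $\wh F=F\Theta+\Op(\delta)$ for a $q\times q$ matrix $\Theta=\Op(1)$. From $\wh F'\wh F=I$ and $F'F=I+\Op(\delta)$ we get $\Theta'\Theta=I+\Op(\delta)$, and hence $\Theta\Theta'=I+\Op(\delta)$. From $X'X\wh F=\wh F\wh S^2$ and \eqref{eq:pair} we get $S^2\Theta=\Theta\wh S^2+\Op(\delta)$. Therefore
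\begin{equation}\label{eq:frames}
 \wh F=F\Theta+\Op(\delta),\qquad \wh A\wh S^{-1}=X\wh F\wh S^{-2}=AS^{-1}\Theta+\Op(\delta).
\end{equation}

Step 2 (replacing the frames). Put $\Omega:=X'HX'$. Since $\wh S\wh A'=\wh F'X'$ and $\wh F=X'\wh A\wh S^{-1}$,
\[
 \fro{\wh Z,H}=\tr(\wh S\wh A'H\wh F)=\tr(\wh F'\,\Omega\,\wh A\wh S^{-1}).
\]
By Lemma~\ref{lem:mom}(a)--(b), each of $V'HF$, $Z'HF$, $A'HV'$ and $A'HZ'$ is $\Op(\tau\delta)$. With \eqref{eq:pair} this gives $\Omega A=X'HFS+\Op(\tau\delta)=\Op(\tau\delta)$ and $F'\Omega=SA'HX'+\Op(\tau\delta)=\Op(\tau\delta)$. Also $\Omega=\Op(\tau)$. By \eqref{eq:frames},
\begin{equation}\label{eq:replace}
 \fro{\wh Z,H}=\tr(F'\Omega AS^{-1}\Theta\Theta')+\Op(\tau\delta^2).
\end{equation}

Step 3 (the bias). Write $XF=AS+D_1$ and $X'A=FS+D_2$, where
\[
 D_1=VF+(ZF-AS),\qquad D_2=V'A+(Z'A-FS)
\]
are both $\Op(\delta)$. Then
\[
 F'\Omega A=(XF)'H(X'A)=SA'HFS+D_1'HFS+SA'HD_2+\Op(\tau\delta^2).
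\]
Lemma~\ref{lem:mom}(a) with $B=F'H'$ and Lemma~\ref{lem:mom}(b) with $B=A'H$ show that $(ZF-AS)'HF$ and $A'H(Z'A-FS)$ are $\Op(\tau\delta^2)$. Let $\mu:=\fro{V,H}$, so that $|\mu|\le L^2$. Lemma~\ref{lem:mom}(c) gives
\[
 F'V'HF=(\mu/T)I_q+\Op(\tau/T),\qquad A'HV'A=(\mu/N)I_q+\Op(\tau/N).
\]
Hence $F'\Omega AS^{-1}=SA'HF+\mu(N^{-1}+T^{-1})I_q+\Op(\tau\delta^2)$. By \eqref{eq:bilinear} this matrix is $\Op(\delta^2)$, so replacing $\Theta\Theta'$ by $I$ in \eqref{eq:replace} costs $\Op(\delta^3)$. Thus
\[
 \fro{\wh Z,H}=\tr(SA'HF)+\kappa\mu+\Op(\tau\delta^2).
\]
Finally $\fro{X,H}-\mu=\sum_ks_ka_k'Hf_k$ has mean absolute value $O((NT)^{-1/2})$. So $\kappa\fro{X,H}=\kappa\mu+\Op(\delta^4)$, and the lemma follows.
\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Step 1 (central limit theorem). Sums over $k$ run over the components in $\cI_0$. As $H=M_NHM_T$,
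\[
 \sqrt{NT}\tr(SA'HF)=\sum_{i\le N}\zeta_i,\qquad \zeta_i:=\sum_ks_k\varphi_{ik}(H\psi_k)_i .
\]
Given $\psi$ the $\zeta_i$ are independent and centred. By Lemma~\ref{lem:mom}(c) with $B=H'H$, their total conditional variance is
\[
 \sum_ks_k^2\norm{H\psi_k}^2=\norm{S}_F^2\norm{H}_F^2+\Op(\tau),
\]
and $\norm{S}_F^2\norm{H}_F^2\ge\omega^4$. Let $H_{i\cdot}$ be the rows of $H$. The fourth-moment bounds give
\[
 \sum_i\E\zeta_i^4\le C\sum_i\norm{H_{i\cdot}}^4\le C\norm{H}^2\norm{H}_F^2\le CL^2\tau^2\to0,
\]
with $C$ depending only on $K$ and $L$. Lyapunov's theorem applies conditionally on $\psi$. With Lemma~\ref{lem:score} and \eqref{eq:tau},
\begin{equation}\label{eq:clt}
 \frac{\sqrt{NT}\,U(\beta_0)}{\norm{S}_F\norm{H}_F}\Rightarrow\mathcal N(0,1).
\end{equation}

Step 2 (slope of the moment). By \eqref{eq:frames} and \eqref{eq:pair}, $W\wh F$ and $W'\wh A$ are $\Op(\delta)$. So $W_b'\wh A=\Op(\delta)$ uniformly over $|b-\beta_0|\le\delta$. For $j\in\cI_0$, \eqref{eq:slope} with $B_1=W_b$ and $B_2=W$ gives
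\[
 \wh a_j'(H_b-H)\wh f_j=(\beta_0-b)\{\wh d_j+\Op(\delta/\tau)\}.
\]
Also $\kappa|\fro{X,H_b-H}|\le2\kappa\norm{X}_F^2|b-\beta_0|$, and $\norm{\wh Z}_F^2=\norm{S}_F^2+\Op(\delta)$ by Lemma~\ref{lem:pc}. Hence, uniformly over $|b-\beta_0|\le\delta$,
\begin{equation}\label{eq:lin}
 U(b)=U(\beta_0)-(b-\beta_0)\{\norm{S}_F^2+\op(1)\}.
\end{equation}

Step 3 (the root). By \eqref{eq:frames}, \eqref{eq:pair} and \eqref{eq:bilinear}, $\wh A'W\wh F=\Op(\delta^2)$. So
\[
 \wt\beta-\beta_0=\tr(\wh S\wh A'W\wh F)/\norm{\wh Z}_F^2=\Op(\delta^2).
\]
The function $U$ is continuous and $U(\beta_0)=\Op(\delta^2)$. By \eqref{eq:lin}, with probability approaching one it has a root within $\Op(\delta^2)$ of $\beta_0$. The root nearest to $\wt\beta$ is then also within $\Op(\delta^2)$ of $\beta_0$, and \eqref{eq:lin} gives
\[
 \wh\beta-\beta_0=U(\beta_0)/\{\norm{S}_F^2+\op(1)\}.
\]
By Lemma~\ref{lem:purge}, $\norm{H_{\wt\beta}}_F=\norm{H}_F+\Op(\delta^2)$, so
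\begin{equation}\label{eq:se}
 \sqrt{NT}\operatorname{se}=\norm{H}_F/\norm{S}_F+\op(1).
\end{equation}
The theorem follows from \eqref{eq:clt} and Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:union}]
As $X\wh f_j=\wh d_j\wh a_j$ and $X'\wh a_j=\wh d_j\wh f_j$, we may replace $Y$ by $W$ in $\wh\rho_j$. For $j\in\cI_0$, Step 2 above gives $\wh\rho_j=\Op(\delta)=\op(\tau)$, and $\wh d_j\ge\omega/2$ with probability approaching one. So $\Pr(\cI_0\subseteq\mathcal J)\to1$, and coverage follows from Theorem~\ref{thm:normal}.

For every $\cI$ in the union, $\norm{\wh Z_\cI}_F\ge\omega/2$, so $|\wt\beta_\cI-\beta_0|\le2L/\omega$ by Cauchy--Schwarz. Hence $\norm{H_{\wt\beta_\cI}}_F\le L+2L\norm{X}_F/\omega=\Op(1)$. Each of the at most $2^K$ intervals thus has length $\Op((NT)^{-1/2})$, which proves (i).

For (ii), let $j\le K$ lie outside $\cI_0$. Then $d_j\ge\omega$, and Lemma~\ref{lem:pc} gives $\wh f_j=\pm h_j+\Op(\delta)$ and $\wh d_j=d_j+\Op(\delta)$. Lemma~\ref{lem:mom}(b) gives $Zh_j=\Op(\delta)$, so $\wh a_j=X\wh f_j/\wh d_j=\pm u_j+\Op(\delta)$. Therefore $\wh\rho_j=\rho_j+\Op(\delta)$, which exceeds $\tau$ with probability approaching one.
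\end{proof}

\subsection{Efficiency}

\begin{proof}[Proof of Proposition~\ref{prop:eff}]
Let $R:=\operatorname{rank}G_1$. By Lemma~\ref{lem:purge}, $\norm{\cH(W)-\cH(G_1+E)}_F\le2\norm{G-G_1}_F\to0$. By the same lemma, $\cH(G_1+E)-\cH(E)$ has rank at most $2R$ and operator norm at most $\tau$. Its squared Frobenius norm is thus at most $2R/\sqrt N\to0$. Comparing singular values gives $\norm{\cH(E)-E}_F\le\norm{E}_F\norm{E}^2/\tau^2$, which vanishes by \eqref{eq:tau}. Hence $\norm{\cH(W)-E}_F\to0$ and $\norm{H}_F\to\sigma$. The variance formula follows from \eqref{eq:se}.
\end{proof}

\end{document}
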